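# Active Learning with a Calibrated Barrier Can Need Exponentially Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IPMAN algorithm of Babier, Chan, Diamant, and Mahmood trains a feasibility classifier, uses it as a barrier, labels the minimizers, and repeats. We bound the number of labels it needs when the classifier is the exact posterior probability of feasibility. Our instances are polytopes with $m$ independent, uniformly distributed hidden capacities, which bisection solves with $O(m\log(1/\epsilon))$ labels. With $J$ exact barrier minimizers per round and adaptive barrier weights of at least $2^{-m/10}$, reaching an accuracy of order $1/(Jm^4)$ takes $2^{\Omega(m)}$ labels. With one label per round and decisions on a grid of mesh at least $2^{-m/10}$, an exponential bound holds at constant accuracy. It applies to every rule that proposes a most probably feasible decision of some cost, including constrained expected improvement. We also prove convergence guarantees that match the first exponent up to a logarithm for polynomial $J$, and the second up to a constant.

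## 1. Introduction

Some constraints can be discovered only by proposing a decision and seeing whether it is accepted. For such problems, Babier et al. (2018) introduce Interior Point Methods with Adversarial Networks (IPMAN). Each round (i) fits a classifier to the decisions labeled so far; (ii) generates decisions by minimizing cost minus $\lambda$ times the logarithm of the classifier, for several weights $\lambda$; and (iii) sends them to a feasibility oracle. Their Proposition 1 shows that the set of optimal classifiers shrinks from round to round, but gives no rate. The analogy with interior point methods suggests that a good schedule of weights might give polynomial convergence, at least on polytopes.

We show that this fails under favorable conditions. The oracle makes no errors, the classifier is perfectly calibrated, and the barrier problems are solved globally. The unknown parameters are independent and uniform, so the first barrier is the classical logarithmic one. The following example is the core of our construction.

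**Assembly with Unknown Capacities.** A firm makes $k$ products, each from two components whose suppliers have unknown capacities. A plan is accepted if every supplier can deliver. Revenue is proportional to the number of completed units, plus a small premium on the least surplus across products. Balanced orders are the safest way to raise revenue. They reveal the smaller capacity in each pair, but never which supplier has it. Once these capacities are known, the premium can be earned only by guessing all $k$ bottlenecks at once. One unbalanced order would locate one bottleneck, but it adds risk and no revenue, so the barrier never selects it.

We obtain three results.

1. Exact barrier minimization needs exponentially many labels at inverse-polynomial accuracy, if batches have polynomial size and $\lambda\ge2^{-m/10}$. With unrestricted weights and batches, its worst-case error after $N\le 2^{m/4}/40$ labels is $\Omega(1/(m^2N))$ (Theorem 1).
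2. For decisions on a grid, no other trade-off between cost and probability of feasibility helps. The bound holds at constant accuracy for any fixed batch size, and the grid may be exponentially fine (Theorem 2).
3. The loop does converge. It reaches expected gap $\epsilon$ after $(m/\epsilon)^{O(m)}$ labels in expectation, and after $2^{O(m)}$ when $\epsilon$ is fixed (Theorem 3).

Section 2 defines the model and Section 3 constructs the instances. Sections 4 and 5 give the lower bounds, Section 6 the upper bounds, and Section 7 their limits. All proofs are in the Electronic Companion.

### 1.1. Relationship to Prior Work

**Interior Point Methods.** Following the example of Klee and Minty (1972) for the simplex method, exponential lower bounds are known for path-following methods (Allamigeon et al. 2022). They count steps along the central path of a known program. We allow any point of the path to be computed for free and count labels.

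**Membership Oracles.** Linear optimization over a well-bounded convex body in $\mathbb R^n$ takes $\tilde O(n^2)$ membership queries (Lee et al. 2018), and Vempala (2026) proves a nearly quadratic lower bound. An exponential bound must therefore come from the way queries are selected.

**Bayesian Optimization.** A standard way to handle unknown constraints is to multiply improvement by the probability of feasibility (Schonlau et al. 1998, Gardner et al. 2014, Gelbart et al. 2014). Bachoc et al. (2020) prove convergence of such a rule with binary feedback and Gaussian process priors. We know of no earlier exponential lower bound for this family of rules on convex instances with independent uniform parameters.

**Incomplete Learning.** Rules that only try attractive actions can miss informative ones (Lattimore and Szepesvári 2017, Keskin and Zeevi 2018). The closest idea is in Russo and Van Roy (2018), whose examples defeat optimism and Thompson sampling by building informative but unattractive actions into the model. In our instances the first barrier problem is convex, and the loop's own labels create the guessing problem. We compare the run with an idealized run until the two first differ, as in the "identical until bad" arguments of Bellare and Rogaway (2006). The main work is to show that small differences cannot amplify through retraining.

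## 2. Problem Definition

Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, $[s]^+:=\max\{s,0\}$, and $\log$ is the natural logarithm.

Let $m\ge8$. Let $\phi:[0,1]^m\to[0,1]$ be a known revenue function that is nondecreasing and 1-Lipschitz in the maximum norm. A decision $x=(y,t)$ consists of a usage vector $y$ and a revenue $t$. For a hidden capacity vector $h\in[0,1]^m$, the problem is
$$
\mathbf{OP}(h):\quad\min\{-t\mid (y,t)\in\mathcal X(h)\},\qquad \mathcal X(h):=\{(y,t)\mid 0\le y\le h,\ 0\le t\le\phi(y)\}.
$$
Its optimal revenue is $\phi(h)$. As in Example 1 of Babier et al., only right-hand sides are unknown. We consider a single context, and $h$ is uniform on $[0,1]^m$ unless stated otherwise.

**Definition 1.** A point $(y,t)$ is a *$(\delta,\epsilon)$-solution* if it is within Euclidean distance $\delta$ of $\mathcal X(h)$ and $t\ge\phi(h)-\epsilon$.

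These two properties of a barrier minimizer underlie Theorem 1 of Babier et al.

The *calibrated classifier* assigns to $(y,t)\in\mathcal X(\mathbf 1)$ the value
$$
B(y):=\mathbb P(h\ge y\mid\text{labels from earlier rounds}),
$$
and it vanishes outside $\mathcal X(\mathbf 1)$. It equals one on accepted decisions and zero on rejected ones, so its cross-entropy training loss is zero. It also minimizes the expected cross-entropy on new decisions. Initially $B(y)=\prod_j(1-y_j)$.

IPMAN multiplies the classifier by the canonical barrier of a bounding polyhedron. We use the box $[-C,C]^{m+1}$, whose barrier is proportional to
$$
W(x):=\prod_{j=1}^{m+1}(1-x_j^2/C^2).
$$
Any $C\ge m$ is allowed, including $C=\infty$, which removes this factor.

A *procedure* runs for $K$ rounds. In each round it chooses at most $J$ queries in $\mathcal X(\mathbf 1)$ and learns which belong to $\mathcal X(h)$. It may be randomized, and its final output may be any function of the labels. We write $N:=JK$.

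**Definition 2.** A procedure is a *calibrated IPMAN* if every query minimizes $-t-\lambda\log(BW)$, that is, solves
$$
\max\big\{e^{t/\lambda}B(y)W(y,t)\ \big|\ (y,t)\in\mathcal X(\mathbf 1)\big\}\tag{1}
$$
for some $\lambda>0$. The weights and the choice among ties may depend on all earlier labels.

## 3. Polytopes with Hidden Bottlenecks

Split the $m=dk$ coordinates into $k$ groups of size $d\ge2$. Let $a_i(y)\le b_i(y)$ be the two smallest entries of $y$ in group $i$. For $1\le r\le k$ and $0<\theta\le1/2$, define
$$
\phi(y):=\frac1k\Big(\sum_{i=1}^ka_i(y)+\theta\min_{|S|=r}\sum_{i\in S}\big(b_i(y)-a_i(y)\big)\Big).\tag{2}
$$
The assembly example is the case $d=2$, $r=1$.

**Lemma 1.** *The function (2) is a minimum of finitely many linear forms, each with nonnegative coefficients that sum to $1/k$ in every group.*

Thus $\phi$ meets the assumptions of Section 2 and $\mathcal X(h)$ is a polytope.

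Let $\mu_i:=a_i(h)$, and call the position of this minimum the *bottleneck* of group $i$. Define
$$
\Gamma:=\phi(h)-\frac1k\sum_i\mu_i,\qquad T(y):=\{i\mid b_i(y)>\mu_i\}.
$$
Here $\Gamma$ is the premium at the optimum, and $T(y)$ is the set of groups in which $y$ guesses the bottleneck. Even exact knowledge of $\mu$ does not suffice to earn the premium.

**Lemma 2.** *Let $\phi$ be given by (2).*

1. *If $y\in[0,1]^m$ is a function of $\mu$, then $\mathbb P(h\ge y\mid\mu)\le d^{-|T(y)|}$.*
2. *If $x$ is a function of $\mu$, then the probability that $x$ is a $(\delta,\epsilon)$-solution and $\Gamma>\epsilon+3\delta$ is at most $d^{-(k-r+1)}$.*

## 4. A Lower Bound for Exact Barrier Minimization

Our first theorem concerns real-valued decisions with unlimited precision.

**Theorem 1.** *Let $m=2k\ge8$, and let $\phi$ be given by (2) with $d=2$ and $r=1$. Let $\delta,\epsilon\le\theta/(20m^2)$, and let $p$ be the probability that a calibrated IPMAN outputs a $(\delta,\epsilon)$-solution.*

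1. *If $\theta=1/(8Jm^2)$ and all weights are at least $\lambda_0\in(0,1]$, then*
$$p\le\frac1{10}+\frac{15N^3}{\lambda_0}\,2^{-m/4}.$$
2. *If $\theta=1/(32N)$, then for arbitrary positive weights,*
$$p\le\frac1{10}+13N\,2^{-m/4}.$$

In the first statement, take $\lambda_0=2^{-m/10}$. Reaching accuracy $1/(160Jm^4)$ with probability $1/2$ then requires $N\ge2^{m/20}/4$. The second statement shows that no schedule of weights and no batch size gives a bound polynomial in $m$ and $\log(1/\epsilon)$.

Symmetry alone does not prove the theorem. A failed guess removes an exponentially small, asymmetric piece of the posterior. The next minimizer may then be slightly unbalanced, which creates more asymmetry. If this effect doubled in each round, the loop would escape in $O(m)$ rounds.

The proof separates two kinds of query. A strongly unbalanced minimizer must, when accepted, almost always guess half the bottlenecks, whatever the posterior is. A slightly unbalanced minimizer can make wrong guesses only at $O(\theta)$ times the rate of its correct ones. The first such guess is wrong at least half the time, so we obtain the bound by limiting how often one correct guess can be reused.

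## 5. Beyond the Logarithmic Barrier

One might try to repair IPMAN by combining cost and classifier in another way. Let $\mathcal G_Q:=\{0,1/Q,\dots,1\}^m$ for an integer $Q\ge2$.

**Definition 3.** A query $(y,t)\in\mathcal X(\mathbf 1)$ with $y\in\mathcal G_Q$ and $B(y)>0$ is *$\eta$-efficient* if
$$
B(z)W(z,t)\le(1+\eta)B(y)W(y,t)\quad\text{for all }z\in\mathcal G_Q\text{ with }\phi(z)\ge t.
$$

Solutions of (1) over the grid are $0$-efficient. When $C=\infty$, so are the grid maximizers of constrained expected improvement, $[t-t_{\rm best}]^+B(y)$, whenever the maximum is positive. So are optimal grid decisions under a chance constraint $B\ge\alpha>0$, with ties broken toward larger $B$. A positive $\eta$ allows relative errors in the classifier and the optimizer.

**Theorem 2.** *Let $k$ be a multiple of $4$, and let $\phi$ be given by (2) with $d=16J$, $r=k/4$, and $\theta=1/2$. Let $\delta,\epsilon\le2^{-14}/J$. A procedure whose queries are all $(1/Q)$-efficient outputs a $(\delta,\epsilon)$-solution with probability at most*
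$$
e^{-k/48}+5JQN\,d^{-k/2}.
$$

For $J=1$ the second term is $5QN2^{-m/8}$. Hence $2^{\Omega(m)}$ labels are necessary even when each coordinate has $m/10$ bits. The procedure may choose the cost of each query with unlimited lookahead.

## 6. Convergence and Tightness

We next show that the exponential bounds are close to the true worst case. The following result needs neither concavity nor a uniform prior.

**Theorem 3.** *Let $\phi$ be as in Section 2, and let $h$ have any distribution on $[0,1]^m$. Run a calibrated IPMAN with $J=1$ and a fixed $\lambda\in(0,1]$ until a query $(y,t)$ is accepted.*

1. *For every integer $q\ge1$, $\ \mathbb E[\phi(h)-t]\le1/q+\lambda(1+m\log q)$.*
2. *The expected number of rounds is at most $\min\{e^{1/\lambda},\,8\lceil1/\lambda\rceil^{m+1}\}$.*

*Statement 1 and the bound $e^{1/\lambda}$ also hold if (1) is solved over $\mathcal G_Q$ and $q$ divides $Q$.*

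For an expected gap $\epsilon\le 1/2$, take $q=\lceil2/\epsilon\rceil$ and $\lambda=\epsilon/(2+2m\log q)$. This uses $2^{O(m\log m)}$ labels at inverse-polynomial accuracy and $2^{O(m)}$ at constant accuracy, to be compared with Theorems 1 and 2. At these accuracies the weight is only polynomially small, so for large $m$ it lies well within the range that Theorem 1 covers.

All of these instances are easy if other queries are allowed.

**Proposition 1.** *Let $\phi$ be as in Section 2, $h$ uniform, and $\epsilon\in(0,1)$.*

1. *A $(0,\epsilon)$-solution can be found with $m\lceil\log_2(1/\epsilon)\rceil$ labels.*
2. *If $C=\infty$ and $Q\ge2/\epsilon$, one can be found with at most $mQ$ queries, one per round, that are all $2/(\epsilon Q)$-efficient.*

The tolerance in Theorem 2 therefore has the right order. For $J=1$, $C=\infty$, accuracy $2^{-14}$, and $2^{15}\le Q\le\mathrm{poly}(m)$, tolerance $1/Q$ forces exponentially many labels, while tolerance $2^{15}/Q$ permits polynomially many.

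## 7. Discussion and Conclusion

The progress guarantee of Babier et al. cannot be upgraded to polynomial convergence by assuming a calibrated classifier and an exact generator.

**Separating proposals from experiments.** IPMAN uses the same decisions as candidate solutions and as training data. In our instances the useful training data are decisions that the classifier ranks below others of equal cost. Proposition 1 shows that labeling such decisions can reduce the label count exponentially.

**Several contexts.** Suppose the training contexts have independent capacity vectors and the generator solves each barrier problem. Then the lower bounds apply to each context, because the other contexts act only as a source of randomness. We do not cover contexts that share unknown parameters, where diversity can supply exploration (Bastani et al. 2021).

**Limits and extensions.** We analyze the calibrated classifier, not a particular neural network, whose errors might explore by accident. We enforce $t\le\phi(y)$ exactly, and the proofs do not cover a variant that gives this constraint its own barrier. It remains open whether an exponential bound holds at constant accuracy with unlimited precision or arbitrarily large batches.

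# Electronic Companion

## EC.1. Preliminary results

**Proof of Lemma 1.** We have
$$
k\phi(y)=\min_{|S|=r}\Big(\sum_{i\notin S}a_i+\sum_{i\in S}\big((1-\theta)a_i+\theta b_i\big)\Big).
$$
Here $a_i$ is the minimum of $y_j$ over group $i$. Since $\theta\le1/2$, the term $(1-\theta)a_i+\theta b_i$ is the minimum of $(1-\theta)y_j+\theta y_{j'}$ over distinct $j,j'$ in that group. ∎

**Proof of Lemma 2.** Given $\mu$, the bottlenecks are independent and uniform. If $i\in T(y)$, at most one entry of $y$ in group $i$ is at most $\mu_i$, and $h\ge y$ forces the bottleneck to be there. This proves Statement 1.

For Statement 2, write $x=(y,t)$, and let $z$ be $y-\delta\mathbf 1$ clipped to $[0,1]^m$. Suppose that $x$ is a $(\delta,\epsilon)$-solution, within distance $\delta$ of $(y',t')\in\mathcal X(h)$. Then $y'-2\delta\mathbf 1\le z\le y'\le h$, so
$$
\phi(z)\ge t'-2\delta\ge\phi(h)-\epsilon-3\delta.
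$$
If also $\Gamma>\epsilon+3\delta$, then $k\phi(z)>\sum_i\mu_i$. If $r$ groups lay outside $T(z)$, taking them as $S$ in the proof of Lemma 1 would give $k\phi(z)\le\sum_i\mu_i$. Hence $|T(z)|\ge k-r+1$ and $h\ge z$, and Statement 1 applies. ∎

In the lower bounds we condition on the internal randomness of the procedure, so that it is deterministic. We ignore label histories of probability zero. We write $\mathbb P_H$ and $\mathbb E_H$ for conditioning on the history at the start of the current round. Let $\ell$ be the coordinatewise maximum of the usage vectors accepted in earlier rounds, initially $0$. Let $L_i$ be the largest entry of $\ell$ in group $i$. We often use that $W$ is nonincreasing in each coordinate on $[0,1]^{m+1}$.

**Lemma EC.1.** *Fix $y$ and $j$. Let $A_j$ be the density of $h_j$ under $\mathbb P_H$, restricted to the event that $h_{j'}\ge y_{j'}$ for all $j'\ne j$. Then $A_j$ vanishes below $\ell_j$ and is nonincreasing on $[\ell_j,1]$. In particular, if $v=\max\{y_j,\ell_j\}$ and $0\le s\le 1-v$, then*
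$$
\mathbb P_H(h\ge y,\ h_j<v+s)\ge sB(y).
$$

**Proof.** Each rejection confines $h$ to a downward closed subset of the cube. The posterior is therefore uniform on the intersection of $\{h\ge\ell\}$ with a downward closed set. Its slices shrink as $h_j$ increases from $\ell_j$. A nonincreasing density on $[v,1]$ puts at least a fraction $s$ of its mass on $[v,v+s)$. ∎

**Bets and the reference run.** Call $y$ *two-level* if, in each group $i$, all entries except one smallest entry equal $b_i$. A two-level query is rejected if $a_i>\mu_i$ for some $i$. It is accepted if $T(y)=\emptyset$. In the remaining case we call it a *bet*, which is *won* if the query is accepted and *lost* otherwise.

For a procedure with two-level queries, the *reference run* labels all non-bets correctly and rejects all bets. If it reaches a history of probability zero, it ends with an arbitrary output. This run and its output are functions of $\mu$. The true run makes the same queries up to and including the first round with a won bet. If no bet is won, the two outputs agree, and Lemma 2 applies.

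## EC.2. Proof of Theorem 1

In both statements $\theta\le1/32$. Put $s:=2^{-k/2}=2^{-m/4}$. For a query with weight $\lambda$, put $\kappa:=1/(k\lambda)$. Every query has $B(y)>0$, because the origin has value one in (1).

**Step 1: Normal form.** Let $D:=\min_i(b_i-a_i)$. Lowering the larger entry of each pair to $a_i+D$ preserves $\phi$ and does not decrease $B$ or $W$. The new point therefore also solves (1) and has the same value of $B$, so it has the same label almost surely. We may thus assume that $b_i=a_i+D$ for all $i$.

Suppose that $y_j>\ell_j$, and let $0<\xi\le y_j-\ell_j$. Let $y'$ be $y$ with coordinate $j$ lowered by $\xi$. By Lemma 1, $(y',[t-\xi/k]^+)\in\mathcal X(\mathbf 1)$, so optimality gives $B(y')\le e^{\kappa\xi}B(y)$. Lemma EC.1 gives $B(y')-B(y)\ge\xi A_j(y_j)$. Letting $\xi\downarrow0$, we obtain
$$
A_j(y_j)\le\kappa B(y)\qquad\text{whenever }y_j>\ell_j.\tag{EC.1}
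$$
For such $j$ we also have $B(y)\le A_j(y_j)$, so $\kappa\ge1$. A query with $\kappa<1$ therefore satisfies $y\le\ell$ and is certain to be accepted. We omit such queries from the analysis.

**Step 2: Accepted unbalanced queries make many guesses.** For a nonempty set $S$ of groups, let $y^S$ be $y$ with the smaller entry of each pair in $S$ raised by $D$. Then $\phi(y^S)=\phi(y)+(|S|-\theta)D/k$, so we may raise $t$ by $3|S|D/(4k)$. This multiplies $e^{t/\lambda}$ by $e^{3\kappa|S|D/4}$.

The coordinates increase by at most $2|S|D$ in total. On the unit cube, the partial derivatives of $\log W$ are at most $2/(C^2-1)\le\kappa/8$ in absolute value. Hence $\log W$ falls by at most $\kappa|S|D/4$, and optimality gives
$$
\mathbb P_H\big(h\ge y,\ S\cap T(y)=\emptyset\big)=B(y^S)\le e^{-\kappa D|S|/2}B(y).\tag{EC.2}
$$

Call a query *large* if $\kappa D\ge6$ and *small* if $0<\kappa D<6$. Queries with $D=0$ are never bets. Call a round *clean* if no bet was won in an earlier round. Let $E$ be the event that some bet is won, and let $F$ be the event that a large bet is won in a clean round.

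For a large query, summing (EC.2) over $|S|\ge k/2$ gives
$$
\mathbb P_H\big(h\ge y,\ |T(y)|\le k/2\big)\le2^ke^{-3k/2}\le s.
$$
Every query of a clean round belongs to the reference run. By Lemma 2, a reference query with $|T(y)|>k/2$ satisfies $h\ge y$ with probability at most $s$. A union bound over the $N$ queries gives
$$
\mathbb P(F)\le2Ns.\tag{EC.3}
$$

**Step 3: Small bets are rarely lost.** For a small query, define
$$
\Delta_i:=[b_i-\max\{a_i,L_i\}]^+\in[0,D].
$$
Let $i^*$ maximize $\Delta_i$, and write $\Delta:=\Delta_{i^*}$. Let $y^0$ be $y$ with the larger entry of each pair $i$ lowered by $\Delta_i$. Then $\phi(y^0)=\phi(y)-\theta\Delta/k$. Comparing the query with $(y^0,[t-\theta\Delta/k]^+)$, and using $\kappa\theta\Delta\le6/32$, we get
$$
B(y^0)-B(y)\le(e^{\kappa\theta\Delta}-1)B(y)\le\tfrac87\kappa\theta\Delta\,B(y).
$$
By (EC.2) with $S=\{i^*\}$,
$$
\mathbb P_H\big(h\ge y,\ i^*\in T(y)\big)\ge(1-e^{-\kappa D/2})B(y)\ge\tfrac17\kappa D\,B(y).
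$$

In a clean round, all previously accepted queries had $T=\emptyset$, so $L_i\le\mu_i$ for every $i$. A lost bet in a clean round therefore satisfies $h\ge y^0$ and $h\not\ge y$. Combining the last two displays gives
$$
\mathbb P_H(\text{the round is clean and }y\text{ is a lost bet})\le8\theta\,\frac\Delta D\,\mathbb P_H\big(h\ge y,\ i^*\in T(y)\big).
$$
Let $Z$ be the sum of $\Delta/D$ over all accepted small queries with $i^*\in T(y)$. Each such query is a won bet, so $Z=0$ outside $E$, and $Z\le N$ always. Summing the last display over all queries shows that the expected number of small bets lost in clean rounds is at most $8\theta\,\mathbb EZ$.

**Step 4: The first small bet is often lost.** Let $R$ be the event that the reference run contains a small bet. Let $R'\subseteq R$ be the event that the first such bet satisfies $h\not\ge y$. Lemma 2 gives $\mathbb P(R')\ge\mathbb P(R)/2$.

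On $R'\setminus F$, the true run reaches this bet in a clean round and loses it. Thus $\mathbb P(R')\le\mathbb P(F)+8\theta\,\mathbb EZ$. Since $E\subseteq F\cup R$, inequality (EC.3) gives
$$
\mathbb P(E)\le6Ns+16\theta\,\mathbb EZ.\tag{EC.4}
$$
In Statement 2, we have $\theta=1/(32N)$ and $\mathbb EZ\le N\,\mathbb P(E)$. Hence $\mathbb P(E)\le12Ns$.

**Step 5: A correct guess has limited reuse.** Now consider Statement 1, where $\kappa\le1/(k\lambda_0)$. If $h_j<\ell_j+s$ at the start of some round, then either $h_j<s$, or an earlier accepted query raised $\ell_j$ and satisfied $h_j<y_j+s$. By (EC.1) and Lemma EC.1, each query does this with conditional probability at most $\kappa s$. In every round, therefore,
$$
\mathbb P(h_j<\ell_j+s)\le s\Big(1+\frac N{k\lambda_0}\Big).
$$
The posterior density of $h_j$ is nonincreasing on $[\ell_j,1]$. So the same bound holds for the probability that $h_j$ lies in any interval of length $s$ determined by the history.

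Let $M$ be the event that $b_i-s<\mu_i<b_i$ for some query and some group. A union bound over queries and coordinates gives
$$
\mathbb P(M)\le2kNs\Big(1+\frac N{k\lambda_0}\Big)\le\frac{4kN^2s}{\lambda_0}.
$$

Suppose that $M$ does not occur, and fix a group $i$. We bound the terms of $Z$ with $i^*=i$. The first round in which an accepted query has $i\in T(y)$ contributes at most $J$. After that round, $L_i\ge\mu_i+s$. Any later nonzero term has $a_i\le\mu_i<L_i<b_i\le L_i'$, where $L_i'$ is the value of $L_i$ after its round. Such a term satisfies
$$
\frac\Delta D=\frac{b_i-L_i}{b_i-a_i}\le1-\frac{L_i-\mu_i}{b_i-\mu_i}\le\log\frac{L_i'-\mu_i}{L_i-\mu_i}.
$$
There are at most $J$ terms per round, and the logarithms telescope to at most $\log(1/s)$. Summing over groups gives $Z\le Jk(1+\log(1/s))\le Jk^2$. Consequently,
$$
\mathbb EZ\le Jk^2\,\mathbb P(E)+N\,\mathbb P(M).
$$
Substituting this and $\theta=1/(32Jk^2)$ into (EC.4) gives
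$$
\tfrac12\mathbb P(E)\le6Ns+\frac{2N^3s}{k\lambda_0},\qquad\text{so}\qquad\mathbb P(E)\le\frac{14N^3s}{\lambda_0}.
$$

**Step 6: Conclusion.** Outside $E$, the output is that of the reference run. By Lemma 2,
$$
p\le\mathbb P(\Gamma\le\epsilon+3\delta)+\mathbb P(E)+2^{-k}.
$$
We have $\Gamma=(\theta/k)\min_i(b_i(h)-a_i(h))$, and each of these $k$ differences is at most $v$ with probability at most $2v$. Hence the first term is at most $2k^2(\epsilon+3\delta)/\theta\le1/10$. Since $2^{-k}\le s$, both statements follow. ∎

## EC.3. Proof of Theorem 2

**Step 1: Normal form.** Given a query $(y,t)$, let $\bar y$ be obtained by capping the entries of each group $i$ at $b_i$. This preserves $\phi$ and does not decrease $W$, so efficiency gives $B(\bar y)\le(1+1/Q)B(y)$.

If $y_j>\max\{\bar y_j,\ell_j\}$ for some $j$, the difference is at least $1/Q$. Lemma EC.1 applied to $\bar y$ then gives $B(y)\le(1-1/Q)B(\bar y)$, which contradicts $B(y)>0$. Thus $y$ and $\bar y$ have the same label, and $(\bar y,t)$ is also $(1/Q)$-efficient. We may assume that all queries are two-level.

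**Step 2: Halting.** Call a query *risky* if $b_i>\max\{a_i,L_i\}$ for some $i$. Halt the procedure, with an arbitrary output, after the first round in which a risky query is accepted. Let $F$ be the event that this happens. From now on we analyze the halted procedure and its reference run.

In each group, a query that is not risky is either constant or bounded by $L_i$. By induction, at the start of every executed round, $\ell$ equals $L_i$ throughout group $i$. In particular $L_i\le\mu_i$, so every bet is risky. Bets can therefore be won only in the last executed round. If $Y$ is the number of won bets and $E:=\{Y\ge1\}$, then $\mathbb EY\le J\,\mathbb P(E)$.

For a risky query, apply Lemma EC.1 to the smallest entry of a group with $b_i\ge\max\{a_i,L_i\}+1/Q$. This gives
$$
B(y)\le Q\,\mathbb P_H(y\text{ is a won bet}).\tag{EC.5}
$$
Summing over risky queries, we obtain $\mathbb P(F)\le Q\,\mathbb EY\le JQ\,\mathbb P(E)$.

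**Step 3: Comparison with random balanced decisions.** Fix a risky query, and let $S$ be a uniformly random set of $r=k/4$ groups. Let $z^S\in\mathcal G_Q$ equal $b_i$ throughout each group $i\in S$, and $a_i$ throughout each other group. By (2), $\phi(z^S)\ge\phi(y)\ge t$.

We first control the factor $W$. Put
$$
\omega_i:=\log\frac{1-a_i^2/C^2}{1-b_i^2/C^2},\qquad U:=\sum_{i\in S}\omega_i,\qquad V:=(d-1)\sum_{i\notin S}\omega_i.
$$
Then $0\le U,V\le m/(C^2-1)\le1/2$, so
$$
\frac{W(y,t)}{W(z^S,t)}=e^{U-V}\le\frac{e^{2U}+e^{-2V}}2\le1+2U-\frac V2.
$$
The mean of $2U-V/2$ over $S$ is $\big(\tfrac12-\tfrac38(d-1)\big)\sum_i\omega_i\le0$. Efficiency and (EC.5) now give
$$
\mathbb E_SB(z^S)\le(1+1/Q)B(y)\le B(y)+\mathbb P_H(y\text{ is a won bet}).
$$

Let $\pi(n)$ be the probability that $S$ misses a given set of $n$ groups. We have $h\ge z^S$ exactly when $\mu\ge a$ and $S\cap T(y)=\emptyset$. Therefore
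$$
\mathbb E_SB(z^S)=\mathbb P_H(T(y)=\emptyset)+\mathbb E_H\big[\pi(|T(y)|);\ y\text{ is a bet}\big],
$$
$$
B(y)=\mathbb P_H(T(y)=\emptyset)+\mathbb P_H(y\text{ is a won bet}).
$$
Substituting these identities and summing over risky queries gives
$$
\mathbb E\sum_{\text{bets}}\pi(|T|)\le2\,\mathbb EY\le2J\,\mathbb P(E).\tag{EC.6}
$$

**Step 4: The probability of winning.** Condition on $\mu$. Let $\sigma_\tau$ be the sum of $d^{-|T|}$ over the bets in round $\tau$ of the reference run. Let $w_\tau$ be the conditional probability that no reference bet before round $\tau$ satisfies $h\ge y$. The true run executes this round with conditional probability $w_\tau$, and Lemma 2 gives $w_\tau-w_{\tau+1}\le\sigma_\tau$. Writing $w_{\rm end}=1-\mathbb P(E\mid\mu)$ for the final value, we have
$$
\mathbb E\Big[\sum_{\text{bets}}d^{-|T|}\ \Big|\ \mu\Big]=\sum_\tau w_\tau\sigma_\tau\ge\sum_\tau\frac{w_\tau^2-w_{\tau+1}^2}2=\frac{1-w_{\rm end}^2}2\ge\frac{\mathbb P(E\mid\mu)}2.
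$$

For $n\le k/2$, we have $\pi(n)=\prod_{j=0}^{n-1}\big(1-\frac r{k-j}\big)\ge2^{-n}$. Hence $d^{-n}\le(2/d)\pi(n)+d^{-k/2}$ for all $1\le n\le k$. Together with (EC.6), this gives
$$
\mathbb P(E)\le\frac{8J}d\,\mathbb P(E)+2Nd^{-k/2}.
$$
Since $d=16J$, we conclude that $\mathbb P(E)\le4Nd^{-k/2}$ and $\mathbb P(F)\le4JQNd^{-k/2}$.

**Step 5: Conclusion.** Outside $F$, the original procedure returns the reference output. By Lemma 2, its success probability is at most
$$
\mathbb P(\Gamma\le\epsilon+3\delta)+4JQNd^{-k/2}+d^{-k/2}.
$$
The spacings $b_i(h)-a_i(h)$ are independent with law $\mathrm{Beta}(1,d)$. Each is at most $1/(16d)$ with probability at most $1/16$. By the Chernoff bound, fewer than $k/8$ of them are this small, except with probability $e^{-k/48}$. In that case
$$
\Gamma>\frac1{2k}\cdot\frac k8\cdot\frac1{16d}=\frac{2^{-12}}J\ge\epsilon+3\delta.\qquad∎
$$

## EC.4. Proofs of the upper bounds

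**Proof of Theorem 3.** Problem (1) has a solution because $B$ is upper semicontinuous. On the unit cube, $1\ge W\ge e^{-(m+1)/(C^2-1)}\ge e^{-1}$. Comparison with the origin shows that every query has $B(y)\ge e^{-1/\lambda}$. The expected number of rounds is therefore at most $e^{1/\lambda}$.

For Statement 1, let $(y,t)$ be the accepted query, and let $B'$ be the classifier after its acceptance. For any $z$, we have $B'(z)=B(z\vee y)/B(y)$, where $\vee$ is the coordinatewise maximum. Comparing the query with $(z\vee y,\phi(z))$ gives
$$
\phi(z)-t\le\lambda\big(1+\log(1/B'(z))\big).
$$
Let $z(h)$ be $h$ rounded down to $\{0,1/q,\dots,(q-1)/q\}^m$, so that $\phi(h)\le\phi(z(h))+1/q$. The value $B'(z)$ is at least the posterior probability that $z(h)=z$. Hence the posterior mean of $\log(1/B'(z(h)))$ is at most the entropy of $z(h)$, which is at most $m\log q$. This proves Statement 1. If the queries lie in $\mathcal G_Q$ and $q$ divides $Q$, all comparison points used so far also lie in $\mathcal G_Q$, which proves the claim about the grid.

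For the remaining bound, fix the tie-breaking and consider the sequence of queries made when all are rejected. Let $R_\tau$ be the prior probability of reaching round $\tau$, and let $p_\tau$ be that of stopping there. Then $R_\tau\le e^{1/\lambda}p_\tau$.

Take $q=\lceil1/\lambda\rceil$, and assign each query $y$ to the grid point $z=z(y)$. Comparison with $(z,[t-\lambda]^+)$ gives $B(z)\le eB(y)$. Let $M_z$ be the prior mass of the part of $\{h\ge z\}$ not yet excluded. Then $M_z/e\le p_\tau\le M_z$, and the rejection reduces $M_z$ by $p_\tau$. The $j$-th query assigned to $z$ therefore has $p_\tau\le(1-1/e)^{j-1}$.

Among the first $jq^m$ queries, some grid point is assigned at least $j$ times. Since $R_\tau$ is nonincreasing,
$$
R_{jq^m+1}\le e^{1/\lambda}(1-1/e)^{j-1}.
$$
The expected number of rounds is thus at most
$$
q^m\sum_{j\ge0}\min\big\{1,\ e^{1/\lambda}(1-1/e)^{j-1}\big\}\le q^m(3/\lambda+5)\le8q^{m+1}.\qquad∎
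$$

**Proof of Proposition 1.** A query with $t=0$, $y_j=v$, and all other entries zero tests whether $h_j\ge v$. Bisection in each coordinate produces $\ell$ with $h-\epsilon\mathbf 1\le\ell\le h$. Then $(\ell,\phi(\ell))$ is a $(0,\epsilon)$-solution.

For Statement 2, treat the coordinates in turn. Test $v=\ell_j+1/Q$ until a test fails or $\ell_j\ge1-\epsilon$. This takes at most $mQ$ queries and again gives $h-\epsilon\mathbf 1\le\ell\le h$. Each query has
$$
B(y)=1-\frac1{Q(1-\ell_j)}\ge1-\frac1{\epsilon Q}\ge\Big(1+\frac2{\epsilon Q}\Big)^{-1}.
$$
Since $W=1$ and $B\le1$, it is $2/(\epsilon Q)$-efficient. ∎
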